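# SAMPLE COMPLEXITY OF PARTIALLY OBSERVED LINEAR NON-GAUSSIAN ACYCLIC MODELS WITH RANDOM WEIGHTS: THE PRICE OF FEWER PURE CHILDREN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin et al. (2024) identify a partially observed linear non-Gaussian acyclic model (PO-LiNGAM) using $2k$ pure children for each latent atomic unit of size $k$. We study how many samples are needed with $k+t$ pure children. Edge weights are random, and the noises share a known non-Gaussian law with finite moments and a mild continuity property.

Our upper bound covers bounded-depth graphs whose units are disjoint, have no internal edges, and are joined by either all possible edges or none. No single pure child may account for more than the surplus over $k$. In this class, $t=1$ gives identifiability, and $t\ge\delta k$ gives recovery from $v^{O(1/\delta)}$ samples on $v$ measured variables.

Our lower bounds hold for every estimator and need only one latent unit. With Gaussian weights, polynomially many samples suffice for the class if and only if $t/k$ stays bounded away from zero. So the factor 2 can be lowered to $1+\delta$, but not to $1+o(1)$. With the simulation weights of Jin et al., where no edge is weak, $2^{\Omega(k/t)}/k^2$ samples are necessary.

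CONTENTS

- A Related work
- B When the PO-LiNGAM identifiability condition is relaxed
- C Details of the estimator
- D Illustration of the lower bounds
- E Proofs
- F Notations and Terms

## A Related work

Earlier work bearing on our question falls into four groups.

1.) (Exact distribution) Pure children. Methods based on the generalized independent noise condition use $2k$ pure children for $k$ latent variables (Xie et al., 2020; 2024). Jin et al. (2024), our starting point, also let measured variables cause latent units and their children. Our hard examples rely on this feature. Rank-based methods use $k+1$ pure children together with further graphical conditions (Huang et al., 2022; Dong et al., 2024). Li & Liu (2025) give a polynomial-time method when each latent variable has its own pure children.

2.) (Exact distribution) No pure children. Adams et al. (2021) characterize identifiable graphs, and Dai et al. (2026) characterize distributional equivalence without structural assumptions. These results show that far fewer than $2k$ pure children can suffice at the population level. They do not quantify the cost in samples.

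3.) (Finite samples) Statistical limits. Uhler et al. (2013) show that random weights often violate strong faithfulness, an assumption behind test-based methods. Genin (2021) proves that orientation is statistically undecidable under confounding. Oh et al. (2026) give worst-case sample lower bounds for cyclic linear non-Gaussian models. We know of no earlier bound relating the number of pure children to the sample size of arbitrary estimators on typical weights.

4.) (Linear measurements) Sparse recovery. Our hard family reduces to correcting sparse errors in a real code (Candès & Tao, 2005). Psychometrics meets the same problem when anchor items are unknown (Chen et al., 2023). The trade-off between spare measurements and precision is known in compressed sensing (Wu & Verdú, 2012; Reeves & Gastpar, 2013), and we borrow that idea. The counting step in Lemma 1 is the standard change-of-measure converse (Verdú & Han, 1994), which Scarlett & Cevher (2017) applied to support recovery. The reduction from causal samples, the resulting rates, and the upper bound for whole graphs are the contributions here.

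## B When the PO-LiNGAM identifiability condition is relaxed

### B.1 Setting

The variables satisfy $\mathbf V=B\mathbf V+\varepsilon$, and $A=(I-B)^{-1}$ is the matrix of total effects. An estimator sees $N\ge1$ independent samples of the measured variables.

**Weights.** Edge weights are drawn independently from one of two laws. The *Gaussian* law is $\mathcal N(0,1)$. The *uniform* law is uniform on $\mathcal I=[-2,-\frac12]\cup[\frac12,2]$, as in the simulations of Jin et al. Under either law, rank faithfulness holds almost surely.

**Noise.** The noises are independent with a common non-Gaussian density $\nu$, which has mean 0, variance 1 and finite moments of all orders. For the lower bounds we also assume that, for some $L\ge1$ and $\alpha\in(0,2]$,

$$\int\Big(\sqrt{\nu(x)}-\sqrt{\nu(x-u)}\Big)^2dx\le L|u|^\alpha\quad\text{for all }u.\tag{1}$$

Finite Fisher information gives $\alpha=2$. The squared exponential noise of Jin et al., once standardized, satisfies (1) with $\alpha=\frac12$ and $L=5$. Indeed, its density decreases on its support, so a shift by $u$ changes it by at most $(\sqrt{20}|u|)^{1/2}$ in total variation.

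Estimators may use $\nu$ and the weight law. Probabilities are taken over both the weights and the samples.

**Definition 1 (Unit graph).** *The variables are partitioned into units, each a single measured variable or a set of latent variables. There are no edges inside a unit. Two units are either non-adjacent or joined by all possible edges in one direction. The graph on units is acyclic, and its depth is the number of edges on a longest directed path. A pure child of $\mathcal U$ is a unit, measured or latent, whose only parent unit is $\mathcal U$.*

**Definition 2 (Surplus).** *Let $t(\cdot)$ take positive integer values. A unit graph has surplus $t(\cdot)$ if every latent unit, of size $k$ say, satisfies two conditions. a.) Its pure children contain at least $k+t(k)$ variables. b.) After some one pure child is removed, the others still contain at least $k$ variables.*

Condition b.) follows from a.) whenever one of the pure children is measured.

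**Definition 3 (Single-unit family).** *Fix $k,t\ge1$, put $p=k+t$, and let $n>p$. Choose a uniformly random $p$-subset $P\subset[n]$, with complement $S$. The model has a measured root $R$, a latent unit $\mathcal U$ of size $k$, and measured children $X_1,\dots,X_n$:*

$$\mathcal U=bR+\varepsilon_{\mathcal U},\qquad \mathbf X=\Lambda\,\mathcal U+\mu R+\varepsilon_{\mathbf X}.$$

*Here $\mu_P=0$, and the entries of $b$, $\Lambda$ and $\mu_S$ are random edge weights.*

These graphs have depth 2 and surplus $t$, and recovering the graph means recovering $P$. For $t=k$ they meet the identifiability condition of Jin et al.

### B.2 Theoretical analysis

(i) *Lower bounds.* The estimator may know $k$, $t$ and the role of $R$, and may use unlimited computation.

**Theorem 1 (Gaussian weights).** *Consider the single-unit family with Gaussian weights, and assume (1). Put $\Gamma=(n/16p)^{1+k/(2t)}$. For every $\theta\in(0,1]$, every estimator recovers $P$ with probability at most*

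$$(LpN\theta^\alpha)^{1/2}+2(\theta\Gamma)^{-t/3}.$$

*In particular, success probability above $\frac12$ requires $N\ge2^{-22}\,\Gamma^\alpha/(Lp)$.*

Gaussian weights produce some weak edges. The next theorem shows that the obstruction remains without them.

**Theorem 2 (Uniform weights).** *Consider the single-unit family with uniform weights and $n=2k+t$, and assume (1). Suppose that*

$$N\le\frac{2^{\alpha k/(2t)}}{Lk^2}.$$

*Then every estimator labels more than $k/100$ children incorrectly as pure or impure, with probability tending to 1 as $k\to\infty$. The convergence is uniform in $t$, $N$ and the estimator.*

(ii) *Upper bounds.* Suppose that a latent unit of size $k$ has $c$ child variables. We define its *crowding* to be $\binom{c}{k+t(k)}^{1/t(k)}$. For $v\ge2$ and $h\ge1$, let $\mathbb G(v,D,t,h)$ be the class of unit graphs with $v$ measured variables, depth at most $D$, surplus $t(\cdot)$, and all crowdings at most $h$.

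**Theorem 3 (Whole graphs).** *Take either weight law. There is a constant $C=C(D,\nu)$ such that each class $\mathbb G(v,D,t,h)$ has an estimator with the following guarantee. For every graph in the class and every $N\ge(vh)^C$, it returns the graph, up to renaming latent variables, with probability at least $1-1/v$.*

On the family of Theorem 2 with $t\le k$, this gives $k^{O(1)}2^{O(k/t)}$ samples. The order $k/t$ of the exponent in Theorem 2 is therefore correct. For Gaussian weights and a fixed unit size, we find the exponent exactly.

**Theorem 4 (Exact exponent).** *Fix $k,t$ and $\gamma>0$. Let $n\to\infty$ in the single-unit family with Gaussian weights. If $N\ge n^{2+k/t+\gamma}$, some estimator recovers $P$ with probability tending to 1. If (1) holds with $\alpha=2$ and $N=o(n^{2+k/t})$, every estimator succeeds with probability tending to 0.*

(iii) *The threshold.* Fix $D\ge2$ and $\nu$. Call $t(\cdot)$ *polynomially sufficient* if $v^{O(1)}$ samples recover every unit graph of depth at most $D$ and surplus $t(\cdot)$ with probability at least $2/3$, for all large $v$.

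**Corollary 1.** *Assume (1).*

*a.) With Gaussian weights, $t(\cdot)$ is polynomially sufficient if and only if $\inf_k t(k)/k>0$. For $t(k)=\lceil\delta k\rceil$ with $0<\delta\le1$, the optimal exponent of $v$ is $\Theta(1/\delta)$, with constants depending on $D$ and $\nu$.*

*b.) With uniform weights, $t(k)=\Omega(k)$ is polynomially sufficient, and $t(k)=\Omega(k/\log k)$ is necessary.*

The lower bounds pass to every class containing the single-unit family. Theorem 3 does not cover overlapping units or unbounded depth, and it makes no claim about running time. We leave open the logarithmic gap in b.).

## C Details of the estimator

Write $\mathrm{An}(\mathcal U)$ for the set of strict ancestors of $\mathcal U$. A *candidate* of a latent unit $\mathcal U$ is a variable whose strict ancestors are exactly $\mathcal U\cup\mathrm{An}(\mathcal U)$. Every candidate is a child of $\mathcal U$, and every variable in a pure child is a candidate. We call the remaining candidates *impure*.

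Given constants $a$ and $a'$, put $\eta=v^{-a'}/h$. A weighted graph in $\mathbb G(v,D,t,h)$ is *regular* if the following hold.

- **(R1)** Every edge weight, and every $A_{ij}$ with $j$ an ancestor of $i$, has absolute value in $[v^{-a},v^a]$.
- **(R2)** For each latent $\mathcal U$, we have $\sigma_{\min}(B_{Y_0,\mathcal U})\ge v^{-a}$. Here $Y_0$ is the set of variables left in Definition 2b.), for a fixed choice of the removed child.
- **(R3)** For each latent $\mathcal U$ of size $k$ and each set $Y$ of $k+t(k)$ candidates, $\sigma_{\min}(B_{Y,\mathcal U})\ge\eta$. If $Y$ contains an impure candidate, then for some $j\in\mathrm{An}(\mathcal U)$ the vector $A_{Y,j}$ is at distance at least $\eta$ from the column span of $B_{Y,\mathcal U}$.

**Proposition 1.** *There are $a,a'$ depending only on $D$ such that random weights on any graph of the class are regular with probability at least $1-1/(2v)$.*

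Fix $q\ge5$ such that the $q$-th cumulant $\kappa$ of $\nu$ is nonzero (Fact 2 below). Let $T$ be the order-$q$ cumulant tensor of the measured variables.

**Proposition 2.** *There is $C'=C'(D,\nu)$ such that two regular models in the class with $\|T-T'\|\le(vh)^{-C'}$ have the same graph, up to renaming latent variables.*

The estimator computes the sample tensor $\hat T$. It returns any graph of the class that has regular weights with $\|T-\hat T\|\le\frac12(vh)^{-C'}$.

## D Illustration of the lower bounds

This section gives intuition only. In the single-unit family, the measured distribution depends on the weights only through $\Lambda$ and $y=\Lambda b+\mu$. Replacing $\mathcal U$ by $\mathcal U+cR$ changes $(b,\mu)$ to $(b+c,\ \mu-\Lambda c)$ and leaves $y$ unchanged.

Any $k$ children can therefore be made to look pure. The evidence for $P$ is that $t$ further equations also hold. Among $\binom np$ competing sets, some satisfy their own $t$ equations very nearly by chance, and the data must be precise enough to reject them all.

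For fixed $k$, Gaussian weights and noise with finite Fisher information, Theorem 4 gives these costs.

| Pure children | Samples |
|---|---|
| $2k$ (Jin et al.) | $n^{3+o(1)}$ |
| $3k/2$, with $k$ even | $n^{4+o(1)}$ |
| $k+1$ | $n^{k+2+o(1)}$ |

## E Proofs

We use two published results.

**Fact 1 (Rudelson & Vershynin, 2015).** *Let $w$ have independent coordinates with densities bounded by $K$. Its orthogonal projection onto any $d$-dimensional subspace has density at most $(CK)^d$, where $C$ is an absolute constant.*

A ball of radius $x$ in $\mathbb R^d$ has volume at most $(2\pi ex^2/d)^{d/2}$. So if $w$ is a vector of random edge weights and $E$ is an independent subspace of codimension at least $d$, then

$$\Pr\big(\operatorname{dist}(w,E)\le x\big)\le(C_0x/\sqrt d)^d.\tag{2}$$

**Fact 2 (Marcinkiewicz, 1939).** *A law with finite moments of all orders and only finitely many nonzero cumulants is Gaussian or a point mass.*

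We also use an elementary identity. If $M$ has full column rank and $d_l$ is the distance from column $l$ to the span of the other columns, then

$$\sigma_{\min}(M)^{-2}\le\operatorname{tr}\big((M^\top M)^{-1}\big)=\sum_l d_l^{-2}.\tag{3}$$

Both lower bounds rest on the following lemma. Fix $\theta\in(0,1]$. Let $\tilde\mu$ agree with $\mu$ on $S$ and have independent $\mathcal N(0,\theta^2)$ entries on $P$. Put $\tilde y=\Lambda b+\tilde\mu$, and let $f_P$ be its density given $(\Lambda,P)$. Write $W=\Lambda^\top\Lambda$ and $W_P=\Lambda_P^\top\Lambda_P$, where $\Lambda_P$ consists of the rows in $P$.

**Lemma 1.** *Assume (1). Let $g$ be a probability density on $\mathbb R^n$ that depends only on $\Lambda$. Suppose that each output of an estimator counts as a success for at most $K$ sets $P$. Then for every $\tau>0$,*

$$\Pr(\text{success})\le(LpN\theta^\alpha)^{1/2}+\Pr\big(f_P(\tilde y)>\tau g(\tilde y)\big)+\tau K\Big/\binom np.$$

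### E.1 Proof of Lemma 1

*Proof.* (i) The data satisfy $\mathbf X=\Lambda\varepsilon_{\mathcal U}+yR+\varepsilon_{\mathbf X}$. Compare this experiment with the one in which $\tilde y$ replaces $y$.

Condition on $P$, the weights, $\tilde\mu$, and all $N$ values of $(R,\varepsilon_{\mathcal U})$. The two laws are then product measures. They differ in $pN$ coordinates, each by a shift $\tilde\mu_iR$.

Squared Hellinger distance is subadditive over products. Also $\mathbb E|\tilde\mu_iR|^\alpha\le\theta^\alpha$, because $\alpha\le2$. By (1), the joint laws have squared Hellinger distance at most $LpN\theta^\alpha$. Their total variation distance is at most the square root of this quantity.

(ii) In the second experiment, the data are independent of $P$ given $(\Lambda,\tilde y)$. Let $s_P(\Lambda,\tilde y)$ be the conditional probability that the output counts as a success for $P$. Then $\sum_Ps_P\le K$. The probability of succeeding while $f_P(\tilde y)\le\tau g(\tilde y)$ is therefore at most

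$$\binom np^{-1}\mathbb E_\Lambda\int\tau g(x)\sum_Ps_P(\Lambda,x)\,dx\le\tau K\Big/\binom np.\qquad\square$$

### E.2 Proof of Theorem 1

*Proof.* Here $f_P$ is the centered Gaussian density with covariance $\Sigma_P=\Lambda\Lambda^\top+D_P$. The diagonal matrix $D_P$ equals $\theta^2$ on $P$ and 1 on $S$. Let $g$ be the centered Gaussian density with covariance $\Sigma_0=\Lambda\Lambda^\top+I$. We have $\det\Sigma_0=\det(I+W)$ and

$$\det\Sigma_P=\theta^{2p}\det(I+\Lambda^\top D_P^{-1}\Lambda)\ge\theta^{2t}\det W_P.$$

Since $\Sigma_P\preceq\Sigma_0$, it follows that everywhere

$$f_P/g\le\ell:=\theta^{-t}\big(\det(I+W)/\det W_P\big)^{1/2}.$$

Hadamard's inequality and independence of the columns give $\mathbb E\det(I+W)\le(n+1)^k$.

By Gram–Schmidt, $\det W_P$ is a product of independent variables $\chi_d^2$ for $d=t+1,\dots,p$. We have $\mathbb E\chi_d^{-1}\le2/\sqrt d$ for $d\ge2$. Also $p!/t!\ge(p!)^{k/p}\ge(p/e)^k$. Hence $\mathbb E(\det W_P)^{-1/2}\le(4e/p)^{k/2}$.

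The Cauchy–Schwarz and Jensen inequalities, with $n\ge3$, now give

$$(\mathbb E\sqrt\ell)^2\le\theta^{-t}\big(4e(n+1)/p\big)^{k/2}\le\theta^{-t}(16n/p)^{k/2}.$$

Put $x=(\theta\Gamma)^{-t}$. Because $\binom np\ge(n/p)^{k+t}$, the right side is at most $x\binom np$.

Apply Lemma 1 with $K=1$ and $\tau=x^{1/3}\binom np$. Markov's inequality gives $\Pr(\ell>\tau)\le x^{1/3}$, which proves the first claim.

For the second claim, suppose $\Gamma\ge512$ and take $\theta=512/\Gamma$. Then $2x^{1/3}\le\frac14$, so success probability above $\frac12$ forces $LpN\theta^\alpha>\frac1{16}$. This gives the stated bound. If $\Gamma<512$, the stated bound is below 1. □

### E.3 Proof of Theorem 2

*Proof.* Put $\theta=2^{-k/(2t)}$. Since $N\ge1$, the hypothesis gives $\theta\le1/k$ and $t\le k/(2\log_2k)$. Thus $p=(1+o(1))k$ and $n=(2+o(1))k$. The first term in Lemma 1 is at most $\sqrt p/k=o(1)$.

The weights have density $\frac13$ on $\mathcal I$ and variance $\sigma^2=\frac74$. Below, "w.h.p." means with probability $1-o(1)$. We twice use the following bound, obtained by expanding the quadratic form. If $w$ has independent symmetric entries bounded by 2 and $\Pi$ is an orthogonal projection, then

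$$\operatorname{Var}\|\Pi w\|^2\le C\operatorname{rank}\Pi.\tag{4}$$

(i) *An upper bound on $f_P$.* The densities of $b$ and $\mu_S$ are each at most $3^{-k}$. Integrating the Gaussian density of $\tilde\mu_P=\tilde y_P-\Lambda_Pb$ over all $b\in\mathbb R^k$ gives

$$f_P\le3^{-2k}(2\pi\theta^2)^{-t/2}(\det W_P)^{-1/2}\le3^{-2k}\,2^{k/2}(\det W_P)^{-1/2}.\tag{5}$$

(ii) *The reference density.* Let $\Lambda^+=W^{-1}\Lambda^\top$. Let $\Pi$ be the orthogonal projection onto $\ker\Lambda^\top$, which has dimension $n-k=p$. Define

$$g(x)=(\det W)^{-1/2}\,g_1(\Lambda^+x)\,g_2(\Pi x).$$

This is a probability density whenever $g_1$ and $g_2$ are densities on $\mathbb R^k$ and $\ker\Lambda^\top$. Take

$$g_1(u)=Z^{-k}\exp\Big(-\sqrt k\sum_l\operatorname{dist}(u_l,\mathcal I)^2\Big),$$

whose normalizing constant satisfies $Z\le3+2\sqrt\pi\,k^{-1/4}$. Take $g_2$ uniform on the centered ball of radius

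$$r=(\sigma^2kp/n+k^{2/3})^{1/2}+1.$$

First consider $g_1$. We have $\Lambda^+\tilde y=b+c$ with $c=\Lambda^+\tilde\mu$. By (2) and (3),

$$\mathbb E\|c\|^2\le\sigma^2\,\mathbb E\operatorname{tr}W^{-1}=O(k/p)=O(1).$$

So $\|c\|^2\le k^{1/4}$ w.h.p. Since $b\in\mathcal I^k$, this gives $g_1(\Lambda^+\tilde y)\ge3^{-k}e^{-o(k)}$.

Next consider $g_2$. We have $\Pi\tilde y=\Pi\tilde\mu$. Given $(\Lambda,P)$, the variable $\|\Pi\mu\|^2$ has mean $\sigma^2\sum_{i\in S}\Pi_{ii}$, and its variance is $O(k)$ by (4). The sum $\sum_{i\in S}\Pi_{ii}$ samples $k$ numbers in $[0,1]$ without replacement, so it has mean $kp/n$ and variance at most $k$. Finally, $\mathbb E\|\tilde\mu-\mu\|^2=p\theta^2=o(1)$.

Chebyshev's inequality thus gives $\|\Pi\tilde y\|\le r$ w.h.p. Since $r^2/p\to7/8$, the ball has volume at most $(7\pi e/4)^{k/2}e^{o(k)}$. Altogether, w.h.p.,

$$g(\tilde y)\ge(\det W)^{-1/2}\,3^{-k}\,(7\pi e/4)^{-k/2}e^{-o(k)}.\tag{6}$$

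(iii) *The determinants.* Let $w$ be a vector of random weights and $E$ a subspace of codimension $d\ge2$. Put $\xi=\operatorname{dist}(w,E)^2/(\sigma^2d)$. Then $\mathbb E\xi=1$, and $\operatorname{Var}\xi=O(1/d)$ by (4). By (2), $\Pr(\xi\le x)\le Cx$, so $\mathbb E\xi^{-3/4}$ is bounded by an absolute constant.

By uniform integrability, $\mathbb E\xi^{-1/2}\le\omega_d$ for a bounded sequence $\omega_d\to1$. This sequence depends on neither $E$ nor the ambient dimension. Exposing the columns of $\Lambda_P$ one at a time gives

$$\mathbb E(\det W_P)^{-1/2}\le\prod_{d=t+1}^{p}\frac{\omega_d}{\sigma\sqrt d}\le e^{o(k)}(\sigma^{2k}k!)^{-1/2}.$$

The Cauchy–Binet formula gives $\mathbb E\det W=\binom nk\sigma^{2k}k!$. Apply Markov's inequality to both expectations. Then, w.h.p.,

$$\det W/\det W_P\le\binom nk e^{o(k)}\le4^ke^{o(k)}.\tag{7}$$

(iv) *Counting.* By (5)–(7), there is a deterministic $\tau=(14\pi e/9)^{k/2}e^{o(k)}$ such that $f_P(\tilde y)\le\tau g(\tilde y)$ w.h.p. Since $\binom np=4^ke^{o(k)}$, we obtain

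$$\tau\Big/\binom np=(7\pi e/72)^{k/2}e^{o(k)}\le e^{-0.09k+o(k)}.$$

Count an output as a success when it makes at most $k/100$ errors. With $H$ the binary entropy in nats, we may take $K\le e^{nH(1/200)}\le e^{0.07k+o(k)}$. All three terms in Lemma 1 tend to zero. □

### E.4 Proof of Proposition 1

We first record a graphical observation. Put $Z(\mathcal W)=\mathcal W$ for a measured unit. For a latent unit, let $Z(\mathcal W)$ be the union of $Z(\mathcal W')$ over its pure children $\mathcal W'$.

Each member of $Z(\mathcal W)$ is reached from $\mathcal W$ by a chain in which every unit is a pure child of the previous one. Chains that start at distinct pure children of the same unit are disjoint. Counting a variable as its own ancestor, we obtain:

**(∗)** If $\mathcal W\ne\mathcal W'$ are pure children of $\mathcal U$, the common ancestors of $x\in Z(\mathcal W)$ and $z\in Z(\mathcal W')$ are exactly $\mathcal U\cup\mathrm{An}(\mathcal U)$.

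By induction, $|Z(\mathcal U)|\ge|\mathcal U|$. Each measured variable lies in $Z(\mathcal U)$ for at most $D$ latent units. So there are at most $(D+1)v$ variables in total.

*Proof.* (i) *Conditions (R1) and (R2).* The weight laws have bounded densities and subgaussian tails. This gives the bounds on the weights in (R1). Bounded depth then gives the upper bound on $|A_{ij}|$.

Let $j$ be a strict ancestor of $i$. Choose a parent $l$ of $i$ that equals $j$ or descends from it. Then $A_{ij}$ is an affine function of $B_{il}$ with slope $A_{lj}$. So $|A_{ij}|\ge x|A_{lj}|$ except with probability $O(x)$.

Take $x$ to be a small power of $1/v$, apply a union bound, and iterate at most $D$ times. This proves (R1). Condition (R2) follows from (3) and from (2) with $d=1$. For large $a$, the total failure probability is at most $1/(4v)$.

(ii) *Condition (R3).* Fix $\mathcal U$ and $Y$, and write $t=t(k)$ and $M=B_{Y,\mathcal U}$. By (2) and (3),

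$$\Pr(\sigma_{\min}(M)<\eta)\le k(C_0\sqrt k\,\eta)^t.$$

Suppose that $i\in Y$ is impure. Let $j$ be its last parent outside $\mathcal U$ in a topological order. Then

$$A_{Y,j}=MA_{\mathcal U,j}+z,\qquad z=B_{Y,\mathrm{An}(\mathcal U)}A_{\mathrm{An}(\mathcal U),j}.$$

The vector $z$ is independent of $M$, and $z_i=B_{ij}$.

Assume (R1) and $\eta\le v^{-a}/2$. If $\|z-Mc\|<\eta$ for some $c$, then $\|Mc\|\ge v^{-a}/2$. Hence $|c_l|\ge v^{-O(a)}$ for some $l$. Column $l$ of $M$ then lies within $v^{O(a)}\eta$ of the span of $z$ and the other columns.

That span is independent of column $l$ and has codimension at least $t$. By (2), the event has probability at most $k(v^{O(a)}\eta)^t$.

There are at most $h^t$ sets $Y$. So the probability that (R1) holds and (R3) fails at $\mathcal U$ is at most $2k(v^{O(a)-a'})^t$. Taking $a'$ large and summing over units completes the proof. □

### E.5 Proof of Proposition 2

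Step (ii) is a quantitative form of Jennrich's uniqueness argument (Harshman, 1970; see also Bhaskara et al., 2014). Reading ancestry from supports in step (iii) follows Salehkaleybar et al. (2020).

*Proof.* Let $\mathbf a_j$ be column $j$ of $A$ restricted to the measured rows. Put $u_j=\mathbf a_j^{\otimes2}$ and $w_j=\mathbf a_j^{\otimes(q-4)}$. Then

$$T=\kappa\sum_ju_j\otimes u_j\otimes w_j.$$

By (R1), all these vectors have norms between $v^{-O(1)}$ and $v^{O(1)}$. Primes refer to the second model. Put $\Delta=\|T-T'\|$, and write $\approx$ for equality up to an error $v^{O(1)}\Delta$.

(i) *The $u_j$ are quantitatively independent.* Let $E=\sum_j\beta_j\mathbf a_j\mathbf a_j^\top$. We show that $|\beta_j|\le v^{O(1)}\|E\|$, by induction from the roots.

For a measured variable $x$, the entry $E_{xx}$ equals $\beta_x$ plus terms from strict ancestors of $x$. This bounds $\beta_x$.

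For a latent unit $\mathcal U$, let $\mathcal W$ be the pure child removed in Definition 2b.), and pick $x\in Z(\mathcal W)$. Let $Z_0$ be the union of $Z(\mathcal W')$ over the other pure children. By (∗),

$$E_{Z_0,x}=A_{Z_0,\mathcal U}\operatorname{diag}(A_{x,\mathcal U})\,\beta_{\mathcal U}+\text{terms from }\mathrm{An}(\mathcal U).$$

The matrix $A_{Z_0,\mathcal U}$ is the block diagonal matrix with blocks $A_{Z(\mathcal W'),\mathcal W'}$, multiplied by $B_{Y_0,\mathcal U}$. Each latent block factors in the same way, using all of its pure children. Adding rows cannot decrease $\sigma_{\min}$, so (R2) gives $\sigma_{\min}(A_{Z_0,\mathcal U})\ge v^{-aD}$.

The diagonal factor has entries of size at least $v^{-a}$ by (R1). This bounds $\beta_{\mathcal U}$. The induction has at most $D+1$ levels, so the claim follows.

There are thus dual vectors $\phi_j$ of norm $v^{O(1)}$ with $\langle\phi_j,u_l\rangle=\mathbf 1\{j=l\}$. Also, the lines spanned by distinct $\mathbf a_j$ make angles at least $v^{-O(1)}$. The same then holds for the $w_j$.

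(ii) *The columns match.* Contract the first factor of $T-T'$ with $\phi_j$:

$$u_j\otimes w_j\approx\sum_lc_l\,u'_l\otimes w'_l,\qquad c_l=\langle\phi_j,u'_l\rangle.$$

Contracting again with $\phi'_l$ gives $\langle\phi'_l,u_j\rangle w_j\approx c_lw'_l$.

The line of $w_j$ makes an angle at least $v^{-O(1)}$ with all but at most one of the lines of the $w'_l$. So $c_l\approx0$ for all but one $l$. For that $l$, we have $u_j\otimes w_j\approx c_l\,u'_l\otimes w'_l$.

For large $C'$, this forces $\mathbf a'_l\approx\rho\,\mathbf a_j$ for a real scalar $\rho$. Then $c_l\approx\rho^2$ and $\rho^q\approx1$, so $\rho\approx\pm1$.

Separation of the lines makes the map $j\mapsto l$ injective. By symmetry the two models have equally many columns, so the map is a bijection. By (R1), matched columns have the same support.

(iii) *The units match.* All columns of a unit $\mathcal U$ have the same support $\operatorname{supp}\mathcal U$, consisting of the measured variables in or below $\mathcal U$.

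We claim that $\operatorname{supp}\mathcal W\subseteq\operatorname{supp}\mathcal U$ if and only if $\mathcal U$ equals $\mathcal W$ or is an ancestor of it. The "if" direction is immediate, and so is the converse for measured $\mathcal W$. For latent $\mathcal W$, apply (∗) to two of its pure children.

The supports therefore determine the units and their ancestral relations. The unit of a measured variable $x$ is the one with the smallest support containing $x$. After relabeling, the two models have the same units, ancestors and candidates.

For a measured variable, the sign in step (ii) is positive, because $A_{xx}=A'_{xx}=1$. For a latent variable, we make it positive by negating the corresponding row and column of $A'$ and $B'$. This preserves the graph and regularity. The measured rows of $A$ and $A'$ now agree up to $v^{O(1)}\Delta$.

(iv) *The latent rows match.* Proceed from the leaves. Let $\mathcal U$ be latent, and suppose that the rows of its strict descendants agree up to $\Delta_1$.

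Choose a set $Y$ of $k+t(k)$ variables from its pure children in the first model. For $j\in\mathrm{An}(\mathcal U)$ we have $A_{Y,j}=A_{Y,\mathcal U}A_{\mathcal U,j}$. Hence

$$\|A'_{Y,j}-A'_{Y,\mathcal U}A_{\mathcal U,j}\|\le v^{O(1)}\Delta_1.$$

Since $Y$ consists of candidates, $A'_{Y,\mathcal U}=B'_{Y,\mathcal U}$. If the right side is below $\eta$, then (R3) shows that $Y$ has no impure member in the second model. So $A'_{Y,j}=A'_{Y,\mathcal U}A'_{\mathcal U,j}$, and (R3) gives

$$\|A'_{\mathcal U,j}-A_{\mathcal U,j}\|\le v^{O(1)}\Delta_1/\eta.$$

The remaining entries in the rows of $\mathcal U$ agree exactly.

There are at most $D$ rounds, and each multiplies the error by $v^{O(1)}h$. For large $C'$, every comparison with $\eta$ is therefore valid, and $\|A-A'\|\le(vh)^{O(1)}\Delta$.

Finally, $B-B'=(I-B)(A-A')(I-B')$. Its entries are below $v^{-a}$ for large $C'$. By (R1), $B$ and $B'$ have the same support. □

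### E.6 Proof of Theorem 3

*Proof.* Condition on regular weights. By (R1), the moments of the measured variables up to order $2q$ are at most $v^{O(1)}$. Cumulants are fixed polynomials in the moments. So for large $C$, Chebyshev's inequality and a union bound give $\|\hat T-T\|\le\frac12(vh)^{-C'}$ with probability at least $1-1/(2v)$.

On this event the true graph is a valid output, and by Proposition 2 it is the only one. Proposition 1 bounds the remaining failure probability. □

### E.7 Proof of Theorem 4

*Proof.* (i) *Lower bound.* Here $N=o(\Gamma^2)$. In Theorem 1, choose $\theta$ so that $\theta\Gamma\to\infty$ and $N\theta^2\to0$.

(ii) *The estimator.* Put $\theta=n^{-1-k/(2t)-\gamma/2}$, so that $N^{-1/2}\le\theta$. Put $\zeta=\gamma t/(8p)$. Write $\xi\lesssim x$ if $\Pr(\xi\le n^\epsilon x)\to1$ for every $\epsilon>0$.

With probability tending to 1, $P$ avoids $J=\{1,\dots,k\}$. Put $G=\Lambda_J^\top$, and from now on keep only the rows outside $J$. For $i\notin J$ and $l\in J$,

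$$y_i=\mathbb E[X_iR],\qquad(\Lambda G)_{il}=\mathbb E[X_iX_l]-y_iy_l,$$

where the expectations are conditional on the weights. Let $\hat y$ and $\hat M$ be the sample versions of $y$ and $\Lambda G$.

The largest absolute weight is $\lesssim1$, and the noises have all moments. Rosenthal's inequality and a union bound show that the largest entrywise error is $\lesssim\theta$. Since $k$ is fixed, we also have

$$\|G^{-1}\|\lesssim1,\qquad\|\Lambda^\top\mu\|\lesssim\sqrt n,\qquad\|(\hat M^\top\hat M)^{-1}\|\lesssim1/n.$$

Accept a $p$-set $Q$ if some $z\in\hat y+\operatorname{span}\hat M$ satisfies

$$\|z_Q\|\le n^\zeta\theta\quad\text{and}\quad\|\hat M^\top z\|\le n^{1/2+\zeta}.$$

Return any accepted set.

The vector $z^\circ=\hat y-\hat MG^{-1}b$ differs from $\mu$ entrywise by $\lesssim\theta$. Hence $\|\hat M^\top z^\circ\|\lesssim\sqrt n$, and $P$ is accepted with probability tending to 1.

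(iii) *False sets.* Suppose that $Q$ is accepted through $z=z^\circ-\hat Md$. Then $\hat M^\top\hat Md=\hat M^\top(z^\circ-z)$, so $\|d\|\lesssim n^{-1/2+\zeta}$. Also $\|\mu_Q-\Lambda_QGd\|\lesssim n^\zeta\theta$. These bounds are uniform in $Q$. With probability tending to 1, every accepted set therefore satisfies

$$\|\mu_Q\|\le r:=n^{-1/2+2\zeta},\qquad\operatorname{dist}(\mu_Q,\operatorname{span}\Lambda_Q)\le s:=n^{2\zeta}\theta.\tag{8}$$

There are $O(n^j)$ sets $Q$ with exactly $j$ impure members, where $1\le j\le p$. For each, $\operatorname{span}\Lambda_Q$ is a uniformly random subspace of codimension $t$ in $\mathbb R^p$, independent of $\mu_Q$. It passes within $x$ of a fixed unit vector with probability $O(x^t)$. So (8) has probability at most

$$C\int_0^rx^{j-1}\min\{1,(s/x)^t\}\,dx=\begin{cases}O(s^j\log n),&j\le t,\\O(s^tr^{j-t}),&j>t.\end{cases}$$

We have $ns\le n^{-\gamma/4}$, $nr\ge1$ and $j-t\le k$. The expected number of false sets satisfying (8) is thus

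$$O\big(ns\log n+(ns)^t(nr)^k\big)=O\big(n^{-\gamma/4}\log n+n^{-\gamma t/4}\big)=o(1).\qquad\square$$

### E.8 Proof of Corollary 1

*Proof.* (i) Suppose that $t(k)\ge\delta k$ for all $k$. There are at most $(D+1)v$ variables, so every crowding is at most $((D+1)v)^{1+1/\delta}$. Theorem 3 gives $v^{O(1+1/\delta)}$ samples under either weight law.

(ii) For Gaussian weights, fix $k$ and let $v=n+1\to\infty$. Theorem 1 forces an exponent of at least $\alpha(1+k/(2t(k)))$. This is unbounded over $k$ if $\inf_kt(k)/k=0$. For $t(k)=\lceil\delta k\rceil$, its supremum is $\alpha(1+1/(2\delta))$.

(iii) For uniform weights, suppose that $t(k)\log k/k\to0$ along a subsequence. The graphs of Theorem 2 then have $v=O(k)$, and the lower bound exceeds every power of $v$. □

## F Notations and Terms

| Notation / Term | Description | Initially used |
|---|---|---|
| $B$, $A$ | Direct and total effects | Section B.1 |
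| $N$, $v$ | Numbers of samples and measured variables | Section B |
| $L$, $\alpha$ | Continuity constants of the noise | Eq. (1) |
| $k$, $t$, $p$ | Unit size, surplus, and $k+t$ | Definitions 2 and 3 |
| $P$, $S$ | Pure and impure children in the single-unit family | Definition 3 |
| $h$ | Bound on crowding | Section B.2 |
| Candidate of $\mathcal U$ | Variable with strict ancestors $\mathcal U\cup\mathrm{An}(\mathcal U)$ | Section C |

## REFERENCES

J. Adams, N. Hansen, and K. Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.

A. Bhaskara, M. Charikar, and A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*, 2014.

E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.

Y. Chen, C. Li, J. Ouyang, and G. Xu. DIF statistical inference without knowing anchoring items. *Psychometrika*, 2023.

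H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*, 2026.

X. Dong et al. A versatile causal discovery framework to allow causally-related hidden variables. *ICLR*, 2024.

K. Genin. Statistical undecidability in linear, non-Gaussian causal models in the presence of latent confounders. *NeurIPS*, 2021.

R. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 1970.

B. Huang, C. Low, F. Xie, C. Glymour, and K. Zhang. Latent hierarchical causal structure discovery with rank constraints. *NeurIPS*, 2022.

S. Jin, F. Xie, G. Chen, B. Huang, Z. Chen, X. Dong, and K. Zhang. Structural estimation of partially observed linear non-Gaussian acyclic model: A practical approach with identifiability. *ICLR*, 2024.

X.-C. Li and T. Liu. Efficient and trustworthy causal discovery with latent variables and complex relations. *ICLR*, 2025.

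J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.*, 1939.

S. Oh, S. Han, and G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.

G. Reeves and M. Gastpar. Approximate sparsity pattern recovery: Information-theoretic lower bounds. *IEEE Trans. Inf. Theory*, 2013.

M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.

S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 2020.

J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Trans. Inf. Theory*, 2017.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.

S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Inf. Theory*, 1994.

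Y. Wu and S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory*, 2012.

F. Xie, R. Cai, B. Huang, C. Glymour, Z. Hao, and K. Zhang. Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*, 2020.

F. Xie, B. Huang, Z. Chen, R. Cai, C. Glymour, Z. Geng, and K. Zhang. Generalized independent noise condition for estimating causal structure with latent variables. *JMLR*, 2024.
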